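# Invertible Graph Neural Networks on Real Features: Width 2d+1 and Linear Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The INVGNN model of Nikolentzos et al. (2026) is known to match the 1-dimensional Weisfeiler-Leman algorithm (1-WL) on graphs with $n$ nodes if its width is $2n+1$ and the features come from a countable alphabet. For features in $\mathbb{R}^d$, the known guarantees for graph neural networks with generic parameters require width about $2nd$. We show that an invertible model needs no such growth with $n$. With $O(n)$ layers and almost any parameters, an INVGNN of width $m\ge d$ loses at most a fraction $d/m$ of the 1-WL colors, simultaneously on all graphs with at most $n$ nodes and all real features. At width $2d+1$, the multiset of node representations determines the graph up to 1-WL equivalence. We also prove matching lower bounds: the fraction $d/m$ is asymptotically optimal, the width $2d+1$ is exactly optimal for the usual invertible activations, and linear depth is necessary at every width.

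## 1. Introduction

The expressive power of a Graph Neural Network (GNN) is usually measured against 1-WL, which bounds what message passing can distinguish (Xu et al., 2019; Morris et al., 2019). Much work has asked how wide a model must be to attain this bound.

For countable feature alphabets, width one is enough when the activation is analytic and non-polynomial (Amir et al., 2023; Bravo et al., 2024). Under Schanuel's conjecture, this holds for rational features even with integer weights (Kojelis & Lutz, 2026). Real features are harder, because one parameter vector must handle uncountably many inputs. The standard approach makes every aggregation injective through the finite witness theorem of Amir et al. (2023), which takes $2nd+1$ neurons for multisets of $n$ vectors in $\mathbb{R}^d$. Hordan et al. (2024) obtain a width of this type, twice the dimension of the input space plus one, for deep higher-order networks. Sverdlov et al. (2025) match 1-WL with $n$ layers of width $2nd+2$. We know of no smaller order of width for generic parameters.

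Nikolentzos et al. (2026) introduced INVGNN, whose layers can be inverted because they aggregate with the exponential of the adjacency matrix. Their Theorem 3.2 states that $K$ layers of width $2n+1$ separate the nodes that $K$ iterations of 1-WL separate, for countable alphabets and almost any parameters. This leaves out the continuous features used in density estimation, where the width must also equal $d$.

In this paper, we extend that theorem to real features and remove the dependence of the width on $n$. A narrow layer will sometimes give two different nodes the same representation. We show that in an invertible model such a layer sets the refinement back by at most one step, and that few such layers occur on any input. This yields a sharp bound on the number of colors lost at each width $m\ge d$, and a graph analogue of the embedding dimension $2d+1$ of Whitney (1936). The same width suffices for a sparse aggregation operator, at quadratic depth.

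## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$. Graphs are finite, simple and undirected, and may be disconnected. A graph has node set $V$, adjacency matrix $\mathbf A$, and a feature matrix $\mathbf X$ whose rows lie in an alphabet $\Sigma\subseteq\mathbb{R}^d$. The indicator vector of $C\subseteq V$ is $\mathbf 1_C$.

For an integer $0\le s\le d$, we say that $\Sigma$ has *dimension at most $s$* if it is covered by the images of countably many smooth maps $\mathbb{R}^s\to\mathbb{R}^d$. Countable alphabets have $s=0$, and $s=d$ is always allowed.

For a partition $\pi$ of $V$, let $|\pi|$ be its number of cells and $\mathcal V_\pi$ the space of vectors that are constant on each cell. For a matrix $\mathbf H$, let $\pi(\mathbf H)$ be the partition of $V$ by equality of rows.

### 2.2. Color Refinement

One iteration of 1-WL splits each cell according to the numbers of neighbors in all cells. A partition is *equitable* if nothing is split, that is, if $\mathbf A\mathcal V_\pi\subseteq\mathcal V_\pi$. Iterating from $\pi$ gives its coarsest equitable refinement $\pi^*$. The *colors* of a graph are the cells of $\pi(\mathbf X)^*$. Throughout,

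$$p=|\pi(\mathbf X)^*|,\qquad q=|\pi(\mathbf X)|,\qquad\text{so that } q\le p\le |V|.$$

Two graphs are compared inside their disjoint union. They are *distinguished by 1-WL* if some color has different numbers of nodes in the two graphs.

We also use the *walk step* $R$. Nodes $v,v'$ lie in the same cell of $R(\pi)$ if

$$(\mathbf A^r\mathbf 1_C)_v=(\mathbf A^r\mathbf 1_C)_{v'}\quad\text{for all } C\in\pi \text{ and } r\ge0 .$$

For the one-cell partition this is the walk partition of Powers & Sulaiman (1982). Lichter et al. (2019) study a related operation on pairs of nodes.

Taking $r=0,1$ shows that $R(\pi)$ refines the result of one iteration of 1-WL. The map $R$ preserves refinement, and its fixed points are the equitable partitions. Hence $R^t(\pi)$ refines the result of $t$ iterations and is refined by $\pi^*$. Let $\tau(\pi)$ be the least $t$ with $R^t(\pi)=\pi^*$. Then $\tau(\pi)\le|\pi^*|-|\pi|$.

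### 2.3. The INVGNN Model

Let $\mathbf E=\exp(\mathbf A)$. An INVGNN of width $m$ with $K$ layers sets $\mathbf H^{(0)}=\mathbf X$ and computes

$$\mathbf H^{(k)}=\mathbf E\,f\big(\mathbf H^{(k-1)}\mathbf W^{(k)}+\mathbf 1\mathbf b^{(k)}\big),\qquad k\in[K].\tag{1}$$

Here $\mathbf W^{(1)}\in\mathbb{R}^{d\times m}$, the other weight matrices are $m\times m$, and the biases are row vectors. We collect all parameters in $\theta$, and write $\mathbf h_v^{(k)}$ for the row of node $v$.

Connected components are processed independently, and nodes of the same color always have the same representation. The model *loses* $p-|\pi(\mathbf H^{(K)})|$ colors.

We call $f:\mathbb{R}\to\mathbb{R}$ *admissible* if it is analytic and non-polynomial and $f'$ has no zero. The last condition says that $f$ has a differentiable inverse, as the change-of-variables formula requires. Tanh, sigmoid and softplus are admissible.

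## 3. The Expressive Power of Narrow INVGNNs

**Limits on depth.** Nikolentzos et al. (2026, Proposition 3.1) show that one layer does not match 1-WL. In fact a linear number of layers is needed, although each layer sees a whole component. Our example chains the parity gadgets of Cai et al. (1992), used as gates in the manner of Grohe (1999).

**Proposition 3.1.** *For every infinite alphabet and every $K\ge1$, there are two graphs with $4K+8$ nodes each that 1-WL distinguishes, but on which every $K$-layer INVGNN produces the same multiset of node representations. This holds for all widths, activations and parameters.*

*Proof.* Let $\ell=K+2$. The nodes are the triples $(i,x,y)$ with level $i\in[\ell]$ and $x,y\in\{\pm1\}$. Join $(i,x,y)$ to $(i+1,x',y')$ if $x'=xy$, and to $(i+2,x',y')$ if $y'=xy$. Let $\mathbf 1_i,\mathbf x_i,\mathbf y_i,\mathbf z_i$ be the vectors equal to $1,x,y,xy$ on level $i$ and to zero elsewhere. The span of the $\mathbf 1_i$ is $\mathbf A$-invariant, and

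$$\mathbf A\mathbf x_i=2\mathbf z_{i-1},\qquad \mathbf A\mathbf y_i=2\mathbf z_{i-2},\qquad \mathbf A\mathbf z_i=2\mathbf x_{i+1}+2\mathbf y_{i+2},$$

where vectors with an index outside $[\ell]$ are zero.

Let $\mathcal U_j$ be spanned by all $\mathbf 1_i$, by $\mathbf x_i,\mathbf y_i,\mathbf z_i$ for $i\le j$, and by $\mathbf y_{j+1}$ and $\mathbf z_\ell$. Let $\mathbf P$ be the permutation matrix that changes the sign of $x$ on level $\ell$. For $j\le K$, the space $\mathcal U_j$ equals $\mathcal V_{\rho_j}$ for a partition $\rho_j$, so it is closed under entrywise maps. The space $\mathcal U_j+\operatorname{span}(\mathbf x_{j+1},\mathbf y_{j+2})$ is $\mathbf A$-invariant and lies in $\mathcal U_{j+1}$. On this space, $\mathbf P$ negates $\mathbf z_\ell$ and fixes the other basis vectors, while $\mathbf A$ annihilates $\mathbf z_\ell$ and preserves the span of the others. Thus $\mathbf E\,\mathcal U_j\subseteq\mathcal U_{j+1}$, and $\mathbf E\mathbf P=\mathbf P\mathbf E$ on $\mathcal U_j$.

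Choose $\mathbf X$ with $\pi(\mathbf X)=\rho_1$, and give two copies of the graph the features $\mathbf X$ and $\mathbf P\mathbf X$. By induction on $k\le K$, their representations are $\mathbf H^{(k)}$ and $\mathbf P\mathbf H^{(k)}$, with columns in $\mathcal U_{k+1}$. The multisets therefore agree.

In both graphs, a feature reveals the level, both signs on level 1, and $y$ on level 2. Each remaining sign can be read off the neighbors one or two levels below. By induction on the level, the color of a node determines $(i,x,y)$. The two copies of $(\ell,1,1)$ have different features, so 1-WL distinguishes the graphs. □

**Limits on width.** A *local encoder* of width $m$ assigns a vector in $\mathbb{R}^m$ to each node, depending only on the isomorphism type of its component, with features and with that node marked. We require that, for each adjacency matrix, the output is $C^1$ on some nonempty open set of feature matrices. This covers INVGNNs and the usual message passing models with smooth or piecewise linear activations, at any depth. The number of colors lost is again $p$ minus the number of distinct outputs.

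**Proposition 3.2.** *Let $\Sigma=\mathbb{R}^d$.*

*(a) For every $n$, each local encoder of width $m\ge d$ loses at least $nd/m-3\sqrt n$ colors on some graph with at most $n$ nodes.*

*(b) Each local encoder of width $m<2d$ produces the same multiset on two graphs that 1-WL distinguishes and that have at most $4d$ nodes each.*

*(c) Let $f$ be admissible, with $0$ in the closure of its range, and let $m=2d$ and $K\ge2$. For every $\theta$ in some nonempty open set, the INVGNN produces the same multiset on two 2-node graphs that 1-WL distinguishes.*

*Proof.* See Appendix B. □

**Expressive power.** Our main result shows that generic INVGNNs meet these bounds, with the depth optimal up to a constant factor.

**Theorem 3.3.** *Let $\Sigma\subseteq\mathbb{R}^d$ have dimension at most $s$. Consider an INVGNN with $K$ layers, an admissible activation, and width $m\ge\min\{d,2s+1\}$. For Lebesgue almost any $\theta$, the following hold simultaneously for all graphs with features in $\Sigma$.*

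*(i) We have $\pi(\mathbf H^{(k)})=R(\pi(\mathbf H^{(k-1)}))$ for all but at most $qs/m$ layers $k\in[K]$.*

*(ii) We have $\pi(\mathbf H^{(k)})=\pi(\mathbf X)^*$ for all but at most $p-q+2qs/m\le 2p$ indices $k\in\{0,\dots,K\}$.*

*(iii) If $K>3p$, or if $K>2p$ and $m\ge2s$, the model loses at most $qs/m$ colors.*

*(iv) If $m\ge 2s+1$ and $K>4n$, two graphs with at most $n$ nodes each have the same multiset $\{\!\{\mathbf h^{(K)}_v\}\!\}$ if and only if 1-WL does not distinguish them.*

*Part (i) holds for every $m\ge1$ and every analytic non-polynomial $f$.*

*Proof.* See Appendix A. □

For $s=0$, part (i) gives $\pi(\mathbf H^{(K)})=R^K(\pi(\mathbf X))$. This contains Theorem 3.2 of Nikolentzos et al. (2026), at every width and for all graph sizes at once. Our proof does not rely on theirs, which treats different multisets of weight–feature pairs as different measures. That step fails, for example, on a hexagon and two triangles with constant features.

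For $\Sigma=\mathbb{R}^d$ and $m=2nd+1$, part (i) recovers the kind of guarantee previously known. The main contribution lies in the other parts, which apply at widths independent of $n$:

- At width $d$, where the whole model is invertible, part (ii) shows that for $K\ge4n$ the sequence $(\mathbf h_v^{(0)},\dots,\mathbf h_v^{(K)})$ separates nodes of $n$-node graphs exactly as 1-WL does.
- At width $m\ge d$, part (iii) shows that the last layer alone loses at most a fraction $d/m$ of the colors. By Proposition 3.2(a), no local encoder guarantees a smaller fraction as $n\to\infty$.
- At width $2d+1$, part (iv) gives the full power of 1-WL on graphs. By Proposition 3.2(b,c), no smaller width does so for almost all parameters when $n\ge4d$ and $f$ is tanh, sigmoid or softplus.

Part (iv) also gives a stronger form of invertibility. A graph with pairwise distinct features is identified by 1-WL. Its unordered output rows therefore determine both $\mathbf X$ and $\mathbf A$ up to relabeling, whereas inverting Equation (1) requires $\mathbf A$ as an input.

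**Sparse graph operators.** The width bounds carry over to the operator used by GIN (Xu et al., 2019).

**Proposition 3.4.** *Replace $\mathbf E$ in Equation (1) by $\mathbf A+\gamma\mathbf I$, where $\gamma$ is a fixed real transcendental number. Then Theorem 3.3(iii) holds for $K\ge p^2+2p$, and Theorem 3.3(iv) holds for $m\ge2s+1$ and $K\ge 2n^2+4n$.*

*Proof.* See Appendix C. □

**Computational complexity.** With $4n+1$ layers of width $2d+1$, the model has $O(nd^2)$ parameters, compared with $\Theta(n^3d^2)$ for $n$ dense layers of width $2nd+1$. If one vector per graph is wanted, a single injective sum readout with $2nm+1$ neurons can be appended (Amir et al., 2023, Theorem 3.3). The total remains $O(nd^2)$. Like the theorem they extend, our guarantees concern exact arithmetic and give no lower bound on the distance between different representations.

## 4. Conclusion

We determined the width at which generic INVGNNs match 1-WL on graphs with real features, the order of the depth they need, and the worst-case fraction of node colors they lose. Invertibility is what makes a constant width possible in our proof, since later layers can recover the distinctions that an earlier layer merged. We leave open whether linear depth also suffices for the sparse operator of Proposition 3.4.

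# A. Proof of Theorem 3.3

The proof uses four lemmas. The first two relate a layer to the walk step. The third shows that certain equations in the parameters of one neuron are nontrivial, and the fourth turns many such equations into a null set.

We use the Lindemann–Weierstrass theorem: the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker, 2022, Theorem 1.4). The idea of applying it to $\exp(\mathbf A)$ is taken from Nikolentzos et al. (2026).

**Lemma A.1.** *If $v,v'$ lie in different cells of $R(\pi)$, then $(\mathbf E\mathbf 1_C)_v\ne(\mathbf E\mathbf 1_C)_{v'}$ for some $C\in\pi$. Moreover, no entry of $\mathbf E^{-1}\mathbf 1$ is zero.*

*Proof.* Write $\mathbf A=\sum_\mu\mu\mathbf P_\mu$ over the distinct eigenvalues. These are algebraic, and so are the entries of the projections $\mathbf P_\mu=\prod_{\nu\neq\mu}(\mathbf A-\nu\mathbf I)/(\mu-\nu)$. Suppose that integer vectors $\mathbf x,\mathbf y$ satisfy

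$$\mathbf x^\top\mathbf E^{\pm1}\mathbf y=\sum_\mu e^{\pm\mu}\,\mathbf x^\top\mathbf P_\mu\mathbf y=0$$

for one choice of sign. Then every $\mathbf x^\top\mathbf P_\mu\mathbf y$ vanishes, so $\mathbf x^\top\mathbf A^r\mathbf y=0$ for all $r\ge0$. The first claim follows with $\mathbf x=\mathbf 1_{\{v\}}-\mathbf 1_{\{v'\}}$ and $\mathbf y=\mathbf 1_C$. The second follows with $\mathbf x=\mathbf 1_{\{v\}}$, $\mathbf y=\mathbf 1$ and $r=0$. □

The next lemma limits the damage that an invertible layer can do, whether or not its parameters are generic.

**Lemma A.2.** *Let $\mathbf H'=\mathbf E f(\mathbf H\mathbf W+\mathbf 1\mathbf b)$, $\pi=\pi(\mathbf H)$ and $\pi'=\pi(\mathbf H')$. Then $R(\pi)$ refines $\pi'$. If $f$ is injective and $\mathbf W$ is injective on the set of rows of $\mathbf H$, then $(\pi')^*=\pi^*$ and $\tau(\pi')\le\tau(\pi)+1$.*

*Proof.* Both $\mathbf E$ and $\mathbf E^{-1}$ are power series in $\mathbf A$, so they map $\mathcal V_\rho$ into $\mathcal V_{R(\rho)}$ for every partition $\rho$. The columns of $\mathbf M=f(\mathbf H\mathbf W+\mathbf 1\mathbf b)$ lie in $\mathcal V_\pi$, which gives the first claim.

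Under the additional assumptions, $\pi(\mathbf M)=\pi$. For equitable $\rho$, both $\mathbf E$ and $\mathbf E^{-1}$ preserve $\mathcal V_\rho$, so $\rho$ refines $\pi$ if and only if it refines $\pi'$. Hence $(\pi')^*=\pi^*$. Since $\mathbf M=\mathbf E^{-1}\mathbf H'$, the partition $R(\pi')$ refines $\pi$. For $t=\tau(\pi)$, it follows that $R^{t+1}(\pi')$ refines $R^t(\pi)=\pi^*$. It is also refined by $\pi^*$, so the two are equal. □

Part (a) of the following lemma is classical (cf. Leshno et al., 1993).

**Lemma A.3.** *(a) If $g$ is analytic and non-polynomial and $t_1,\dots,t_l$ are distinct reals, then the functions $(\sigma,b)\mapsto g(\sigma t_i+b)$ are linearly independent.*

*(b) If $f$ is admissible, then at least one of the analytic functions $f/f'$ and $1/f'$ is not a polynomial.*

*Proof.* (a) Differentiating a relation $\sum_ic_ig(\sigma t_i+b)\equiv0$ a total of $r$ times in $\sigma$ at $\sigma=0$ gives $g^{(r)}(b)\sum_ic_it_i^r\equiv0$. No derivative of $g$ vanishes identically. Thus $\sum_ic_it_i^r=0$ for all $r\ge 0$, and the Vandermonde determinant forces all $c_i=0$.

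(b) Suppose both are polynomials. Then $f$ is rational. The polynomial $1/f'$ is nonconstant and has no real root, so its degree is at least two. Hence $f'$ is integrable and $f$ is bounded. A bounded rational function has the same limit at $+\infty$ and $-\infty$, which contradicts the strict monotonicity of $f$. □

The last lemma is a variant of the finite witness theorem of Amir et al. (2023) in which an equation may depend on the parameters of earlier equations. Passing to a lowest nonvanishing derivative is a standard device (cf. Mityagin, 2015).

A *block* is a set of coordinates. A zero of a smooth function is *proper for the block $I$* if some partial derivative, of some order, in the coordinates of $I$ is nonzero there.

**Lemma A.4.** *Let $\mathcal M$ be a second-countable smooth manifold and let $\Omega\subseteq\mathbb{R}^N$ be open. Let $I_1,\dots,I_c$ be disjoint blocks of coordinates of $\Omega$, where $c>\dim\mathcal M$. Let $F_1,\dots,F_c:\mathcal M\times\Omega\to\mathbb{R}$ be smooth, with $F_i$ independent of the coordinates in $I_j$ whenever $j>i$. Then for almost every $\omega\in\Omega$, there is no $z\in\mathcal M$ such that $(z,\omega)$ is a zero of each $F_i$ that is proper for $I_i$.*

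*Proof.* At such a point, choose for each $i$ a nonzero derivative of $F_i$ in the coordinates of $I_i$ that has least order. Write it as $\partial_{l_i}\tilde F_i$, where $l_i\in I_i$ and $\tilde F_i$ is a derivative of order one less. The point then lies in the set

$$\{\tilde F_i=0\ \text{ and }\ \partial_{l_i}\tilde F_i\ne0\ \text{ for all } i\in[c]\}.$$

On this set the matrix $(\partial_{l_j}\tilde F_i)_{i,j}$ is triangular with nonzero diagonal. The set is therefore a submanifold of dimension $\dim\mathcal M+N-c<N$, and its projection to $\Omega$ is null. There are only countably many choices of derivatives. □

We now prove the theorem.

**Parametrizing the inputs.** Fix $\mathbf A$, a partition $\pi_0$ with $q$ cells, and for each cell one of the maps that cover $\Sigma$. This defines a smooth family of feature matrices $\mathbf X(z)$, $z\in\mathbb{R}^{qs}$, that are constant on the cells of $\pi_0$. Call $z$ *valid* if the rows of $\mathbf X(z)$ lie in $\Sigma$ and $\pi(\mathbf X(z))=\pi_0$. Every input comes from a valid $z$ in one of countably many such families. For (i)–(iii), it therefore suffices to treat one family. We write $\pi^*=\pi_0^*$, and $\pi_k=\pi(\mathbf H^{(k)})$ for $k\ge1$.

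**Parametrizing the weights.** Write $\mathbf W^{(k)}=\mathbf U^{(k)}\operatorname{diag}(\boldsymbol\sigma^{(k)})$. Let $\Omega$ be the open set of all $\omega=(\mathbf U^{(k)},\boldsymbol\sigma^{(k)},\mathbf b^{(k)})_{k\in[K]}$ in which all scales $\sigma_j^{(k)}$ are nonzero and $\mathbf U^{(2)},\dots,\mathbf U^{(K)}$ are invertible. A property of the model that holds for almost every $\omega$ also holds for almost every $\theta$. Indeed, by Fubini's theorem we can fix the scales so that it holds for almost all $(\mathbf U^{(k)},\mathbf b^{(k)})_k$, and these depend on $\theta$ through a linear isomorphism.

Put $\mathbf T^{(k)}=\mathbf H^{(k-1)}\mathbf U^{(k)}$ and $\mathbf Z^{(k)}_{v,j}=\sigma^{(k)}_j\mathbf T^{(k)}_{v,j}+b^{(k)}_j$, so that $\mathbf H^{(k)}=\mathbf E f(\mathbf Z^{(k)})$. Neuron $j$ of layer $k$ owns two blocks: its *direction* $\mathbf U^{(k)}_{:,j}$, and the pair $(\sigma_j^{(k)},b_j^{(k)})$.

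**One proper zero per neuron.** Suppose that at some point

$$\sum_{v\in V}y_v\,g\big(\mathbf Z^{(k)}_{v,j}\big)=0,\tag{2}$$

where $g$ is analytic and non-polynomial, $\mathbf y$ is a smooth function independent of $(\sigma_j^{(k)},b_j^{(k)})$, and at this point the entries of $\mathbf y$ have a nonzero sum over some cell of $\pi_{k-1}$. Then the neuron supplies a function with a proper zero, in one of two ways.

**Case (1):** Some nodes $v,v'$ have $\mathbf h^{(k-1)}_v\neq\mathbf h^{(k-1)}_{v'}$ but $\mathbf T^{(k)}_{v,j}=\mathbf T^{(k)}_{v',j}$. Then $(\mathbf h^{(k-1)}_v-\mathbf h^{(k-1)}_{v'})\mathbf U^{(k)}_{:,j}$ has a zero that is proper for the direction of the neuron.

**Case (2):** Otherwise, column $j$ of $\mathbf T^{(k)}$ takes different values on different cells of $\pi_{k-1}$. Group the terms of (2) by cell. By Lemma A.3(a), the left side is an analytic function of $(\sigma_j^{(k)},b_j^{(k)})\in\mathbb{R}^2$ that is not identically zero. Its zero is therefore proper for this block.

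Whenever we apply Lemma A.4, we list the functions by increasing layer, and within a layer we put those from Case (1) first. Which functions occur depends on the point, but they come from a finite collection. We can therefore discard the null sets of all possible lists at once.

**Proof of (i).** Call layer $k$ *exceptional* at $(z,\omega)$ if $\pi_k\ne R(\pi_{k-1})$. By Lemma A.2, there are then nodes $v,v'$ in different cells of $R(\pi_{k-1})$ with $\mathbf h_v^{(k)}=\mathbf h_{v'}^{(k)}$. Thus (2) holds for all $m$ neurons of the layer, with $g=f$ and the constant vector $\mathbf y=\mathbf E(\mathbf 1_{\{v\}}-\mathbf 1_{\{v'\}})$. By Lemma A.1, this vector has a nonzero sum over some cell of $\pi_{k-1}$.

Each resulting function depends only on $z$, the earlier layers and its own neuron, and those from Case (1) do not involve the neuron's scale or bias. Hence $a$ exceptional layers give a list of $am$ functions as in Lemma A.4, with $\mathcal M=\mathbb{R}^{qs}$. For almost every $\omega$ and every valid $z$, we conclude that

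$$a\le qs/m.\tag{3}$$

So far we have only used that $f$ is analytic and non-polynomial.

**Proof of (ii).** For almost every $\omega$, the map $\mathbf x\mapsto\mathbf x\mathbf U^{(1)}$ is injective on $\Sigma$. If $m\ge d$, this follows from full rank. If $m\ge2s+1$, parametrize pairs $\mathbf x\ne\mathbf x'$ by countably many copies of $\mathbb{R}^{2s}$ and apply Lemma A.4 to the $m$ functions $(\mathbf x-\mathbf x')\mathbf U^{(1)}_{:,j}$. From now on we consider only $\omega$ for which this injectivity and (3) hold.

Lemma A.2 now applies in full to every layer. Put $\tau_k=\tau(\pi_k)$. Then $\tau_k=0$ if and only if $\pi_k=\pi^*$, and $\tau_0\le p-q$. There are three kinds of layers:

- An exceptional layer has $\tau_k\le\tau_{k-1}+1$.
- A non-exceptional layer with $\tau_{k-1}>0$ has $\tau_k=\tau_{k-1}-1$. We call it *descending*.
- Every other layer has $\tau_{k-1}=\tau_k=0$. We call it *stable*.

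The number $\delta$ of descending layers therefore satisfies

$$\delta\le\tau_0+a-\tau_K\le p-q+qs/m.\tag{4}$$

If $k<K$ and $\tau_k>0$, then layer $k+1$ is exceptional or descending. The number of $k\le K$ with $\tau_k>0$ is thus at most

$$a+\delta+\min\{\tau_K,1\}\le\tau_0+2a\le p-q+2qs/m.$$

This is at most $2p$, since $s\le m$ and $q\le p$.

**Proof of (iii).** Either assumption on $K$ gives $K-1\ge2p-q+2qs/m$. By (4),

$$\text{at least } p+qs/m \text{ of the layers } 1,\dots,K-1 \text{ are exceptional or stable.}\tag{5}$$

Let $\mathcal H$ be the space of $V\times m$ matrices with columns in $\mathcal V_{\pi^*}$. It has dimension $pm$, and it contains $\mathbf Z^{(k)}$ and $\mathbf H^{(k)}$ for all $k\ge1$ and all $(z,\omega)$. We first prove the following claim.

*For almost every $\omega$ and every valid $z$, the derivative of $\mathbf H^{(K)}$ with respect to $\omega$ maps onto $\mathcal H$.*

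As in controllability arguments for deep networks (cf. Cuchiero et al., 2020; Cheng et al., 2023), we consider a direction that no change of the parameters produces. Here we must exclude it for all inputs at once.

Suppose the derivative is not onto at $(z,\omega)$. Then for some nonzero $\boldsymbol\Lambda\in\mathcal H$, the function $L=\langle\boldsymbol\Lambda,\mathbf H^{(K)}\rangle$ has zero gradient in $\omega$ at this point. Let $\mathbf Y^{(k)}$ and $\boldsymbol\Gamma^{(k)}$ be the gradients of $L$ with respect to $f(\mathbf Z^{(k)})$ and $\mathbf T^{(k)}$. Since $\mathbf E$ is symmetric, the chain rule gives $\mathbf Y^{(K)}=\mathbf E\boldsymbol\Lambda$ and

$$\boldsymbol\Gamma^{(k)}_{v,j}=\sigma_j^{(k)}f'\big(\mathbf Z^{(k)}_{v,j}\big)\mathbf Y^{(k)}_{v,j}\quad(k\le K),\qquad \mathbf Y^{(k)}=\mathbf E\,\boldsymbol\Gamma^{(k+1)}\big(\mathbf U^{(k+1)}\big)^{\top}\quad(k<K).\tag{6}$$

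Each of these steps is an invertible linear map of $\mathcal H$, so every $\boldsymbol\Gamma^{(k)}$ and $\mathbf Y^{(k)}$ is a nonzero element of $\mathcal H$. For $k<K$, the vanishing of the gradients in $\mathbf U^{(k+1)}$ and $\mathbf b^{(k+1)}$ means that $(\mathbf H^{(k)})^\top\boldsymbol\Gamma^{(k+1)}=\mathbf 0$ and $\mathbf 1^\top\boldsymbol\Gamma^{(k+1)}=\mathbf 0$. Multiplying on the right by $(\mathbf U^{(k+1)})^\top$, we obtain

$$f\big(\mathbf Z^{(k)}\big)^\top\mathbf Y^{(k)}=\mathbf 0,\qquad(\mathbf E^{-1}\mathbf 1)^\top\mathbf Y^{(k)}=\mathbf 0\qquad(k<K).\tag{7}$$

Rescale $\boldsymbol\Lambda$ so that $\boldsymbol\Gamma^{(1)}$ lies on the unit sphere $\mathbb S$ of $\mathcal H$. We now treat $\boldsymbol\Gamma^{(1)}$ as a free variable and solve (6) forward, from the first layer to the last. This defines all $\boldsymbol\Gamma^{(k)}$ and $\mathbf Y^{(k)}$ as smooth functions on $\mathcal M\times\Omega$, where

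$$\mathcal M=\mathbb{R}^{qs}\times\mathbb S,\qquad\dim\mathcal M=qs+pm-1 .$$

Among the parameters, $\boldsymbol\Gamma^{(k)}$ depends only on the layers before $k$ and on $\mathbf U^{(k)}$. Column $i$ of $\mathbf Y^{(k)}$ depends in addition only on $(\sigma_i^{(k)},b_i^{(k)})$.

Consider a stable layer $k<K$, so that $\pi_{k-1}=\pi^*$. Choose $i$ with $\boldsymbol\Gamma^{(k)}_{:,i}\ne\mathbf 0$. By (7), every neuron of this layer satisfies an equation of the form (2):

- For a neuron $j\ne i$, use entry $(j,i)$ of the first identity. Here $g=f$ and $\mathbf y=\mathbf Y^{(k)}_{:,i}$.
- For neuron $i$, if $f/f'$ is not a polynomial, use entry $(i,i)$ of the first identity, multiplied by $\sigma_i^{(k)}$. By (6), here $g=f/f'$ and $\mathbf y=\boldsymbol\Gamma^{(k)}_{:,i}$.
- For neuron $i$, if $f/f'$ is a polynomial, use entry $i$ of the second identity, multiplied by $\sigma_i^{(k)}$. Here $y_v=(\mathbf E^{-1}\mathbf 1)_v\boldsymbol\Gamma^{(k)}_{v,i}$ and $g=1/f'$, which is not a polynomial by Lemma A.3(b).

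In each case $\mathbf y$ is independent of the scale and bias of the neuron concerned. It is also a nonzero element of $\mathcal V_{\pi^*}$, by Lemma A.1 in the last case. Hence it has a nonzero sum over some cell of $\pi_{k-1}$, and the layer supplies $m$ proper zeros.

Among the functions from Case (2) in this layer, list that of neuron $i$ first, if it occurs. By the dependencies noted above, no function then depends on the block of a later one. Each exceptional layer supplies $m$ proper zeros as in the proof of (i). By (5), the list contains at least $pm+qs>\dim\mathcal M$ functions. Lemma A.4 now proves the claim.

Suppose finally that the model loses $t$ colors, with $tm>qs$. Then $\mathbf H^{(K)}$ lies in one of finitely many linear subspaces of $\mathcal H$ of codimension $tm$. Consider the open subset of $\mathbb{R}^{qs}\times\Omega$ on which the derivative in $\omega$ is onto. There, the preimage of each such subspace is a submanifold of dimension $qs+\dim\Omega-tm<\dim\Omega$, so its projection to $\Omega$ is null. Together with the claim, this proves (iii).

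**Proof of (iv).** Work in the disjoint union of the two graphs $G,G'$. For a color $C$, let $\Delta(C)$ be its number of nodes in $G$ minus its number of nodes in $G'$. If $\Delta$ vanishes identically, the two multisets agree.

Otherwise, let $G_0$ be the subgraph induced by the colors with $\Delta(C)\ne0$. Let $a_{CD}$ be the number of neighbors of color $D$ of a node of color $C$. Counting the edges between two colors in $G$ and in $G'$ gives

$$\Delta(C)\,a_{CD}=\Delta(D)\,a_{DC}.$$

Thus no edge leaves $G_0$, and $G_0$ is a union of components. Its colors and representations are unchanged when it is processed alone. Let $p_0$ be its number of colors, so that $1\le p_0\le2n$.

If the two multisets agreed, then $\Delta$ would sum to zero over the colors with any given representation. Every color of $G_0$ would then share its representation with another color of $G_0$, and the model would lose at least $p_0/2$ colors on $G_0$. But $K>2p_0$ and $m>2s$, so by (iii) it loses at most $p_0s/m<p_0/2$. This contradiction completes the proof. □

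# B. Proof of Proposition 3.2

We use the following consequence of the constant rank theorem. A $C^1$ map from a nonempty open subset of $\mathbb{R}^N$ to a Euclidean space of smaller dimension has constant rank on some nonempty open subset. Near each point of that subset, there is a chart in which the map does not depend on the last coordinate.

**Part (a).** Put $k=\lceil\sqrt n\rceil$, $r=\lfloor n/k\rfloor$ and $t=\lceil kd/m\rceil-1$. Then $t<k$ and $tm<kd$. On the complete graph with $k$ nodes, restrict the features to a nonempty open set on which the encoder is $C^1$ and the $k$ rows range over pairwise disjoint balls. The map to the outputs of the first $t$ nodes has an infinite fiber. Choose $r$ different feature matrices in this fiber, and take the disjoint union of the corresponding cliques.

After one iteration of 1-WL, the color of a node determines its position and the feature matrix of its clique. All $rk\le n$ nodes thus have different colors. Since $(r-1)k\ge n-2k+1$, $d\le m$ and $r\le\sqrt n$, the number of colors lost is at least

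$$(r-1)t\ \ge\ (r-1)\frac{kd}{m}-(r-1)\ \ge\ \frac{nd}{m}-2(k-1)-r\ \ge\ \frac{nd}{m}-3\sqrt n .$$

**Part (b).** We construct what approximation theory calls a closed lightning bolt (Marshall & O'Farrell, 1983). For a single edge with features $z\in\mathbb{R}^{2d}$, let $\alpha(z),\beta(z)\in\mathbb{R}^m$ be the outputs at its two ends. Choose a nonempty open set $O$ on which both maps are $C^1$ of constant rank and the two features range over disjoint balls. Fix $z_0\in O$.

Since $m<2d$, translation by $t$ along the last coordinate of a suitable chart gives maps $\varphi_t$, defined near $z_0$, that preserve $\alpha$. Another chart gives maps $\psi_t$ that preserve $\beta$. For small $\varepsilon>0$ and $(t_1,\dots,t_{m+1})\in(0,\varepsilon)^{m+1}$, set

$$z_1=\varphi_{t_1}(z_0),\qquad z_2=\psi_{t_2}(z_1),\qquad z_3=\varphi_{t_3}(z_2),\qquad\dots$$

Form a bipartite multigraph on two copies of $\mathbb{R}^m$, in which each $z\in O$ is an edge between $\alpha(z)$ and $\beta(z)$. Then $z_1,\dots,z_{m+1}$ is a non-backtracking walk from $\alpha(z_0)$, and different tuples give different walks. Its endpoint is a continuous map from $(0,\varepsilon)^{m+1}$ to $\mathbb{R}^m$. By invariance of domain, this map is not injective.

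Two different non-backtracking walks therefore have the same ends. This is impossible in a forest, so their union contains a cycle, possibly a pair of parallel edges. The cycle has even length $2l\le2(m+1)$. Taking alternate edges gives two disjoint sets of $l$ points of $O$ with the same multiset of $\alpha$-values and the same multiset of $\beta$-values.

Each set describes an input graph made of $l$ disjoint edges, with $2l\le4d$ nodes, and the two graphs have the same multiset of outputs. One iteration of 1-WL recovers the features $z$ of every edge, and hence distinguishes them.

**Part (c).** First consider a network with one input feature and width one. Let $\phi(x)$ be its output on an edge whose ends both have feature $x$, and let $\chi(y)$ be its output on an isolated node with feature $y$. Layer $k$ acts in these two cases by $h\mapsto ef(w_kh+b_k)$ and $h\mapsto f(w_kh+b_k)$.

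Choose reals $\xi_k\neq\eta_k$ for $k\in[K]$, with $ef(\xi_k)\ne f(\eta_k)$ for $k<K$ and $ef(\xi_K)=f(\eta_K)$. The last choice is possible because the range of $f$ is an open interval whose closure contains $0$. An affine map can send any two distinct reals to any two distinct reals. We can therefore choose $w_k\ne0$ and $b_k$ so that the inputs $x=0$ and $y=1$ have pre-activations $\xi_k$ and $\eta_k$ in layer $k$. Then

$$\phi(0)=\chi(1),\qquad \chi'(1)\neq0,\qquad\frac{\phi'(0)}{\chi'(1)}=e^K\prod_{k=1}^K\frac{f'(\xi_k)}{f'(\eta_k)} .$$

Since $K\ge2$, the pair $(\xi_1,\eta_1)$ can range over a dense subset of $\mathbb{R}^2$. As $f'$ is not constant, we obtain two networks $(\phi_1,\chi_1)$ and $(\phi_2,\chi_2)$ with different ratios.

Run both networks in parallel on each of the $d$ input coordinates. This is an INVGNN of width $2d$, with parameters $\theta_0$. For general $\theta$, let $F_\theta(\mathbf x,\mathbf y)\in\mathbb{R}^{2d}$ be the output on an edge with both features $\mathbf x$, minus the output on an isolated node with feature $\mathbf y$. Then $F_{\theta_0}(\mathbf 0,\mathbf 1)=\mathbf 0$. After reordering coordinates, the Jacobian in $(\mathbf x,\mathbf y)$ at this point is block diagonal, with the invertible blocks

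$$\begin{pmatrix}\phi_1'(0)&-\chi_1'(1)\\ \phi_2'(0)&-\chi_2'(1)\end{pmatrix}.$$

By the implicit function theorem, $F_\theta$ has a zero for every $\theta$ near $\theta_0$. For these parameters, an edge and a pair of isolated nodes have the same outputs, although 1-WL distinguishes them. □

# C. Proof of Proposition 3.4

We repeat Appendix A with $\mathbf E=\mathbf A+\gamma\mathbf I$, and with $R$ denoting one iteration of 1-WL. This matrix is symmetric. It is invertible because the eigenvalues of $\mathbf A$ are algebraic.

Lemma A.1 remains true. Since $\gamma$ is not an integer, $(\mathbf E\mathbf 1_C)_v$ determines both the number of neighbors of $v$ in $C$ and whether $v\in C$. Each entry of $(\mathbf A+x\mathbf I)^{-1}\mathbf 1$ is a rational function of $x$ with rational coefficients, asymptotic to $1/x$ as $x\to\infty$. It therefore cannot vanish at the transcendental number $\gamma$.

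The matrix $\mathbf E$ maps $\mathcal V_\rho$ into $\mathcal V_{R(\rho)}$, and onto itself when $\rho$ is equitable. So Lemma A.2 remains true except for the bound on $\tau(\pi')$. In the proofs of (iii) and (iv), that bound was used only to obtain (5).

In its place we use $\tau_k\le p-1$. Each run of consecutive non-exceptional layers contains at most $p-1$ descending layers, so (3) gives $\delta\le(qs/m+1)(p-1)$. Hence (5) holds whenever

$$K\ \ge\ 1+(qs/m+1)(p-1)+p+qs/m\ =\ p\,(2+qs/m).$$

Since $qs/m\le p$, the bound $K\ge p^2+2p$ suffices for (iii). The proof of (iv) applies (iii) to a graph with $p\le2n$ and $qs/m\le n$, so $K\ge2n^2+4n$ suffices there. □
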